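\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\sch}{sc}

\begin{document}

\title{Constant-Factor Optimal Index Assignment Among All Fixed-Rate Multiple Description Scalar Quantizers for a Uniform Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-rate $K$-description scalar quantization of a uniform source under squared error. Zhang, Klejsa and Kleijn proved that their $A_{K-1}$-based index assignment is optimal once the central quantizer, the staggered side codebooks and an averaging decoder are prescribed. We show that it is optimal within a constant factor when none of these is prescribed. At the same rates and the same average single-description distortion, no scalar quantizer reduces its central distortion by more than an absolute factor, which depends neither on $K$ nor on the redundancy. We also give an explicit formula for the optimal central distortion, correct up to absolute factors, for every side distortion of at least $(1/12+K^{-2})\Delta^2$, where $\Delta$ is the side step size. The formula yields the exact limiting trade-off as $K\to\infty$. The constant factor cannot be replaced by one.
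\end{abstract}

\section{Introduction}

A receiver in a packet network often has to reconstruct a signal from whichever packets arrive in time. A multiple description quantizer serves such a receiver by representing each sample with $K$ indices. One index gives a coarse side reconstruction, and all indices together give a fine central one. At given rates, the designer trades the side distortion against the central distortion.

Vaishampayan \cite{Vai} controlled this trade-off by an index assignment, which labels the cells of a central quantizer with tuples of side indices. For lattice codebooks and general $K$, labelings have been obtained by matching \cite{OJH}, by a greedy rule on a fractional lattice \cite{HW}, and from a transportation model \cite{LZ}. Zhang, Klejsa and Kleijn \cite{ZKK} took $K$ evenly staggered scalar lattices as side codebooks, and read off the labels from the shortest vectors of a translated $A_{K-1}$ lattice. Their main theorem says that this labeling is the best one for those codebooks, a matching uniform central quantizer and averaging decoders.

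That theorem leaves open how much is lost by prescribing the structure. For $K=2$ there is a loss. Tian and Hemami \cite{TH} gain by making the central cells unequal. Balogh and Csirik \cite{BC} gain by abandoning uniformly spaced side reconstructions, and they prove a lower bound close to their construction. For general $K$, the converse bounds known to us come from rate-distortion theory \cite{Oz,Zam,WV}, and lattice schemes are compared with them in \cite{ZOKK}. We shall see that, at a fixed ratio of side distortion to squared step size, a bound of this type underestimates the central distortion of scalar quantizers by a factor exponential in $K$.

In this paper we bound the loss uniformly in $K$ and in the redundancy. The setting is a uniform source, equal fixed rates and squared error. The encoder, the side codebooks and the central decoder are arbitrary. Theorem~\ref{th:main} shows that the quantizer of \cite{ZKK} has the least central distortion for its side distortion, up to an absolute factor. Any redesign therefore gains only a bounded number of bits of central resolution, for all $K$ descriptions together. This includes the high-redundancy range, where staggering matters. It follows that, at equal central distortion, the side distortion can be lowered only by a fraction $O(1/K)$. Receivers of $2,\ldots,K-1$ descriptions are treated only under averaging. We do not optimize the constants, so the contribution is their uniformity and not a numerical bound for small $K$.

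Several tools are borrowed. Conditioning on a noisy copy of the source is Ozarow's device \cite{Oz}. The extremal property of equal spacing that we use, and the method of proving it by counting zeros, belong to the theory of optimal quadrature \cite{Zh,Dyn,Bab}. Our count of lattice points is a coarse form of the saddle-point analysis of core partitions \cite{GKS,Ty}. The main new step is a stability argument. It shows that nearly extremal side codebooks cannot supply more than a constant times as many good tuples as staggered lattices do.

\section{Preliminaries}
\label{sec:pre}

Let $T$ be uniform on $[0,n\Delta)$, where $n$ is a positive integer. We scale so that $\Delta=1$. A \emph{quantizer} with $K\ge2$ descriptions consists of measurable encoders $x_i:[0,n)\to\{1,\ldots,n\}$, side decoders $a_i:\{1,\ldots,n\}\to\mathbb{R}$, $i=0,\ldots,K-1$, and a central decoder, which is any real function of the $K$ indices. With $\lambda_i=a_i(x_i(T))$, the side distortion is
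\[
D_s=\frac1K\sum_{i=0}^{K-1}\E(T-\lambda_i)^2 .
\]
The central distortion $D_c$ is the mean squared error of the central decoder. We write $D_c^*(K,D)$ for the infimum of $D_c$ over all $n$ and all quantizers with $D_s\le D$.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

Suppose a receiver of $\kappa<K$ descriptions outputs the average of their side reconstructions. Its distortion, averaged over the $\binom K\kappa$ subsets, is \cite{HW}, \cite[Th.~3.1]{ZKK}
\begin{equation}
D_{(K,\kappa)}=\E(T-\bar\lambda)^2+\frac{\omega_\kappa}{K}\,\E\sum_i(\lambda_i-\bar\lambda)^2,
\qquad \omega_\kappa=\frac{K-\kappa}{\kappa(K-1)},
\label{eq:dec}
\end{equation}
where $\bar\lambda=\frac1K\sum_i\lambda_i$ is the centroid. In particular $D_{(K,1)}=D_s$. We call $\sum_i(\lambda_i-\bar\lambda)^2$ the \emph{cost} of the tuple.

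We next recall the \emph{$A_{K-1}$-based quantizer} of \cite{ZKK}. Its side codebooks are $\mathbb{Z}+s_i$, where $s_i=(2i-K+1)/(2K)$. Every tuple has a centroid $z/K$ with $z\in\mathbb{Z}$. The tuples with centroid $0$ form the translate $A_{K-1}+s$ of the lattice of integer vectors with zero sum. Let $J_0\le J_1\le\cdots$ be their costs. Adding $1/K$ to all components and permuting them cyclically shows that every centroid has the same list of costs.

Given an integer $M\ge1$, the interval of length $1/K$ centered at each centroid is cut into $M$ equal cells. These cells are labeled by the $M$ cheapest tuples with that centroid. The redundancy index is $KM$, and the distortions are
\begin{equation}
D_c^A(M)=\frac1{12K^2M^2},\qquad
D_s^A(M)=\frac1{12K^2}+\frac1{KM}\sum_{j=0}^{M-1}J_j .
\label{eq:A}
\end{equation}
Note that $D_s^A$ is nondecreasing in $M$. Theorem~3.3 of \cite{ZKK} states that no other labeling of these cells by these codebooks has smaller \eqref{eq:dec}.

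This quantizer is periodic on $\mathbb{R}$. For a suitable integer $n_0=n_0(K,M)$, it uses at most $n$ points of each codebook on $[0,n-n_0)$. Stretching that interval to $[0,n)$ gives quantizers in our sense whose distortions tend to \eqref{eq:A} as $n\to\infty$.

\section{Optimality of the Index Assignment}

We first introduce the function that describes the trade-off. We then show that the $A_{K-1}$-based quantizer attains it up to a constant, and that no quantizer does better by more than a constant.

\subsection{Setup of the Trade-off Function}

For $\beta>0$ let
\begin{equation}
g_\beta(y)=\sum_{k\in\mathbb{Z}}e^{-\beta(y-k)^2}
=\sqrt{\frac\pi\beta}\sum_{k\in\mathbb{Z}}e^{-\pi^2k^2/\beta}\cos 2\pi ky,
\qquad \Lambda(\beta)=\int_0^1\log g_\beta(y)\,dy .
\label{eq:g}
\end{equation}
By Jacobi's triple product, the cosine series equals $\prod_{k\ge1}(1-e^{-2\pi^2k/\beta})|1+e^{-\pi^2(2k-1)/\beta}e^{2\pi \mathrm{i}y}|^2$. The logarithm of each squared modulus integrates to zero. Hence
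\begin{equation}
\Lambda(\beta)=\frac12\log\frac\pi\beta+\sum_{k\ge1}\log(1-e^{-2\pi^2k/\beta})
=\frac{\pi^2}{12\beta}-\frac\beta{12}+\sum_{k\ge1}\log(1-e^{-2\beta k}),
\label{eq:L}
\end{equation}
where the second equality is the transformation law of Dedekind's eta function. Define
\[
d(\beta)=-\Lambda'(\beta),\qquad \rho(\beta)=\Lambda(\beta)+\beta d(\beta),\qquad V=\frac K{1+\beta}.
\]
The derivative $\Lambda''$ is positive, since it is the integral over $y$ of the variance of $(y-k)^2$ under the weights $e^{-\beta(y-k)^2}/g_\beta(y)$. By \eqref{eq:L}, $d$ thus decreases from $\infty$ to $1/12$, $\rho$ decreases from $\infty$ to $0$, and
\begin{equation}
\frac1{2\beta}\le d(\beta)\le\frac1{12}+\frac{\pi^2}{12\beta^2}.
\label{eq:d}
\end{equation}
Moreover $\beta^2\Lambda''\to1/2$ as $\beta\to0$, while $\rho$ and $\beta^2\Lambda''$ are both asymptotic to $\pi^2/(6\beta)$ as $\beta\to\infty$. By continuity,
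\begin{equation}
K\rho(\beta)\ge cV,\qquad cV\le K\beta^2\Lambda''(\beta)\le CV .
\label{eq:V}
\end{equation}
The trade-off function is
\begin{equation}
F_K(\beta)=\frac{e^{-2K\rho(\beta)}}{\beta(1+\beta)} .
\label{eq:F}
\end{equation}

\subsection{Performance of the $A_{K-1}$-Based Quantizer}

Let $\Theta(\beta)=\sum_je^{-\beta J_j}$. Grouping the tuples by centroid gives $\prod_ig_\beta(y-s_i)=\Theta(\beta)g_{\beta/K}(Ky)$. We take logarithms and integrate over $y\in[0,1]$ to obtain
\begin{equation}
\Theta(\beta)=e^{K\Lambda(\beta)-\Lambda(\beta/K)}
=e^{-\beta(K^2-1)/(12K)}\prod_{k\ge1}\frac{(1-e^{-2\beta k})^K}{1-e^{-2\beta k/K}} .
\label{eq:Theta}
\end{equation}
The product is the known generating function of $K$-core partitions \cite{GKS}. It supplies, for every $K$, the theta series that \cite{ZKK} discusses for $K\le4$. Its first two terms give $J_0=(K^2-1)/(12K)$ and $J_1=J_0+2/K$. Hence
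\begin{equation}
D_s^A(1)=\frac1{12},\qquad D_s^A(M)\ge\frac1{12}+\frac1{K^2}\quad(M\ge2).
\label{eq:M2}
\end{equation}

\begin{proposition}
\label{pr:ach}
If $0<\beta\le K$, there is an $M\ge1$ with $D_s^A(M)<d(\beta)$ and $D_c^A(M)\le CF_K(\beta)$.
\end{proposition}

The proof is in Appendix~\ref{ap:ach}.

\subsection{Lower Bounds for Arbitrary Quantizers}

For an $n$-periodic function $f$, write $\av f=\frac1n\int_0^nf$. The \emph{fraction} of an $n$-periodic set is the mean of its indicator. The next statement is a form of the optimality of the rectangle rule for variation diminishing kernels \cite{Dyn,Bab}. We do not claim it as new, but prove the form we need in Appendix~\ref{ap:eq}.

\begin{proposition}
\label{pr:eq}
Let $f(y)=\sum_{j=1}^n\sum_{k\in\mathbb{Z}}e^{-\beta(y-a_j-kn)^2}$ with $a_1,\ldots,a_n\in\mathbb{R}$ and $\beta>0$. Then $\av{\Phi(f)}\ge\av{\Phi(g_\beta)}$ for every convex, continuously differentiable $\Phi$ on $(0,\infty)$.
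\end{proposition}

Fix a quantizer and $\beta>0$. Extend the quantizer to $\mathbb{R}$ as follows. For $t\in[0,n)$ and $k\in\mathbb{Z}$, description $i$ gives $t+kn$ the index $(x_i(t),k)$ and the reconstruction $a_i(x_i(t))+kn$. We keep the notation $x_i$ and $a_i$ for the extended indices and decoders. Put
\[
f_{i,\beta}(y)=\sum_{x_i}e^{-\beta(y-a_i(x_i))^2},\qquad
\delta_i=\Lambda(\beta)-\av{\log f_{i,\beta}},\qquad \delta=\sum_i\delta_i ,
\]
where $x_i$ runs over $\{1,\ldots,n\}\times\mathbb{Z}$. Proposition~\ref{pr:eq} with $\Phi=-\log$ gives $\delta_i\ge0$. For a tuple $x$ of indices, let
\[
U_y(x)=\sum_i\big[\beta(y-a_i(x_i))^2+\log f_{i,\beta}(y)\big].
\]
For each $y$, the numbers $e^{-U_y(x)}$ form a product probability distribution on the tuples.

Let $Y$ be uniform on $[0,n)$, let $Z$ be an independent noise with mean zero, and let $X$ be the tuple that encodes $Y+Z$. Modulo $n$, the sum $Y+Z$ is uniform and independent of $Z$. Therefore
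\begin{equation}
\E U_Y(X)=K[\beta D_s+\Lambda(\beta)]-\delta+K\beta\,\E Z^2 .
\label{eq:EU}
\end{equation}
Let $\ell(x)$ be the Lebesgue measure of the set encoded by $x$, and let $\ell_0=\sqrt{12D_c}$. Over a set of measure $\ell$, the integral of the squared distance from any point is at least $\ell^3/12$. Thus
\begin{equation}
\E\,\ell(X)^2\le\ell_0^2 .
\label{eq:ell}
\end{equation}

\begin{proposition}
\label{pr:exp}
For every quantizer and every $\beta>0$,
\begin{equation}
D_c\ge\frac{\pi}{12K\beta}\exp\big(-2K[\beta D_s+\Lambda(\beta)]+2\delta\big).
\label{eq:exp}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Take $Z$ Gaussian with variance $1/(2K\beta)$. Since $X$ is a function of $Y+Z$,
\[
\frac12\log\frac{\pi e}{K\beta}=h(Y+Z\mid Y)=H(X\mid Y)+h(Y+Z\mid X,Y)
\le\E U_Y(X)+\E\log\ell(X).
\]
The last term is at most $\log\ell_0$ by \eqref{eq:ell}. Now insert \eqref{eq:EU}.
\end{IEEEproof}

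At $D_s=d(\beta)$ and $\delta=0$, the bound \eqref{eq:exp} is of order $F_K(\beta)/V$. To recover the factor $V$, we count tuples more carefully. Let $N_y(u)$ be the number of tuples with $U_y(x)\le u$, so that $N_y(u)\le e^u$. Put
\[
u_0=\frac{K\rho(\beta)}4,\qquad
q(y)=\max\Big\{V^{-1/2},\ \sup_{u\ge u_0}e^{-u}N_y(u)\Big\}.
\]

\begin{proposition}
\label{pr:key}
If $V\ge e^2$ and $\delta\le\log V$, then $\av{\log q}\le-\frac12\log V+C$.
\end{proposition}

This is the stability step, and it is proved in Appendix~\ref{ap:key}. It leads to the following converse.

\begin{proposition}
\label{pr:conv}
Let $\beta>0$ and $0\le\varepsilon<1$. Every quantizer with $D_s\le(1-\varepsilon)d(\beta)$ has $D_c\ge c\,e^{K\varepsilon/2}F_K(\beta)$.
\end{proposition}

\begin{IEEEproof}
Put $\sigma=(K\beta)^{-1/2}$, $B=\log(\sigma/\ell_0)$ and $\gamma=K\beta(d(\beta)-D_s)$. By \eqref{eq:d}, $\gamma\ge K\varepsilon/2$. Since $12D_c=e^{-2B}/(K\beta)$, it suffices to show that
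\begin{equation}
B\le K\rho-\tfrac12\log V-\tfrac12\gamma+C .
\label{eq:goal}
\end{equation}
Proposition~\ref{pr:exp} gives $B\le K\rho-\gamma-\delta$. This proves \eqref{eq:goal} if $V<e^2$ or $\delta>\log V$. If $B\le K\rho/2$, averaging the two bounds on $B$ gives $B\le\frac34K\rho-\frac12\gamma$, and \eqref{eq:goal} follows from \eqref{eq:V}. We may therefore assume that Proposition~\ref{pr:key} applies and that $B>2u_0$.

Take $Z$ uniform on $[-\sigma/2,\sigma/2]$, so that $\Prb(X=x\mid Y=y)\le\ell(x)/\sigma$. For $t>0$, the event $\ell(X)>e^{t/3}\ell_0$ has probability at most $e^{-2t/3}$ by \eqref{eq:ell}. Hence
\[
\Prb\big(U_Y(X)\le B-\log q(Y)-t\big)
\le e^{-2t/3}+e^{t/3-B}\av{N_y(B-\log q(y)-t)} .
\]
Recall that $V^{-1/2}\le q\le1$. If $t\le u_0$, the argument of $N_y$ is at least $u_0$, and the definition of $q$ bounds the right side by $2e^{-2t/3}$. If $t>u_0$, the estimate $N_y(u)\le e^u$ bounds it by $(1+\sqrt V)e^{-2t/3}$. As $u_0\ge cV$, the integral over $t>0$ is at most $C$. Thus
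\[
B\le\E U_Y(X)+\av{\log q}+C .
\]
By \eqref{eq:EU}, $\E U_Y(X)\le K\rho-\gamma+1/12$. Proposition~\ref{pr:key} now gives \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Optimality Among All Quantizers}

The upper and lower bounds now match.

\begin{theorem}
\label{th:main}
There are absolute constants $c,C>0$ such that the following holds for every $K\ge2$, for the fixed-rate quantizers of a uniform source defined in Section~\ref{sec:pre}.
\begin{enumerate}
\item[(a)] Let $M\ge1$ and $0\le\varepsilon<1$. Every quantizer with $D_s\le(1-\varepsilon)D_s^A(M)$ satisfies
\[
D_c\ge c\,e^{K\varepsilon/2}\,D_c^A(M).
\]
\item[(b)] Let $D\ge1/12+1/K^2$, and let $\beta$ solve $d(\beta)=D$. Then
\[
c\,\frac{e^{-2K\rho(\beta)}}{\beta(1+\beta)}\le D_c^*(K,D)\le C\,\frac{e^{-2K\rho(\beta)}}{\beta(1+\beta)},
\]
and the upper bound is met by an $A_{K-1}$-based quantizer.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
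If $d(\beta)\ge1/12+1/K^2$, then $\beta\le K$ by \eqref{eq:d}. Part (b) follows from Propositions~\ref{pr:ach} and~\ref{pr:conv}. The strict inequality in Proposition~\ref{pr:ach} allows the passage to a finite $n$.

For (a), let $M\ge2$ and choose $\beta$ with $d(\beta)=D_s^A(M)$. By \eqref{eq:M2}, $\beta\le K$. Proposition~\ref{pr:ach} provides $M'$ with $D_s^A(M')<D_s^A(M)$ and $D_c^A(M')\le CF_K(\beta)$. Then $M'<M$, so $D_c^A(M)\le CF_K(\beta)$, and Proposition~\ref{pr:conv} gives the claim. The case $M=1$ follows from the case $M=2$, since $D_s^A(1)\le D_s^A(2)$ and $D_c^A(1)=4D_c^A(2)$.
\end{IEEEproof}

\section{Evaluation of the Bounds}

\subsection{Side Distortions at a Given Central Distortion}

The criterion in \cite{ZKK} fixes the central resolution and minimizes \eqref{eq:dec}. In that form our result reads as follows.

\begin{corollary}
Every quantizer with $D_c\le D_c^A(M)$ satisfies $D_s\ge(1-C/K)D_s^A(M)$. If its receivers of $\kappa<K$ descriptions use averaging, then
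\[
D_{(K,\kappa)}\ge\Big(1-\frac C{K-\kappa}\Big)D^A_{(K,\kappa)}(M),
\]
where $D^A_{(K,\kappa)}(M)$ is the value of \eqref{eq:dec} for the $A_{K-1}$-based quantizer.
\end{corollary}

\begin{IEEEproof}
If $D_s=(1-\varepsilon)D_s^A$ with $\varepsilon>0$, Theorem~\ref{th:main}(a) gives $ce^{K\varepsilon/2}\le1$, so $\varepsilon\le C/K$. Since $\omega_\kappa\le1$, \eqref{eq:dec} gives $D_{(K,\kappa)}\ge\omega_\kappa D_s$. Since $D_s^A\ge1/12$, it also gives
\[
D^A_{(K,\kappa)}\le\omega_\kappa D_s^A+\frac1{12K^2}\le\omega_\kappa D_s^A\Big(1+\frac1{K-\kappa}\Big).
\]
The three inequalities together prove the second claim.
\end{IEEEproof}

\subsection{The Limit of Many Descriptions}

\begin{corollary}
Fix $\beta>0$. As $K\to\infty$, the infimum of $D_s$ over all quantizers with $D_c\le e^{-2K\rho(\beta)}$ tends to $d(\beta)$. The $A_{K-1}$-based quantizers attain this limit.
\end{corollary}

\begin{IEEEproof}
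Let $\beta_1<\beta<\beta_2$. Since $\rho$ is strictly decreasing, $CF_K(\beta_1)<e^{-2K\rho(\beta)}<cF_K(\beta_2)$ for large $K$. By Theorem~\ref{th:main}(b), the infimum then lies between $d(\beta_2)$ and $d(\beta_1)$. Let $\beta_1,\beta_2\to\beta$.
\end{IEEEproof}

For comparison, replace $\Lambda(\beta)$ in \eqref{eq:exp} by the strictly larger quantity $\frac12\log(\pi/\beta)$, drop $\delta$, and optimize $\beta$. This gives
\[
D_cD_s^{K-1}\ge\tfrac1{12}(K-1)^{K-1}K^{-K}(2\pi e)^{1-K},
\]
a distortion product of the type in \cite{ZOKK}. Its limiting form is $D_s\ge e^{2\rho}/(2\pi e)$. By convexity, $\rho(\beta)=\min_{b>0}[\Lambda(b)+b\,d(\beta)]<\frac12\log(2\pi e\,d(\beta))$. At any fixed side distortion above $1/12$, the product bound is therefore below $D_c^*$ by a factor exponential in $K$. Table~\ref{tab} lists the corresponding gap in side distortion.

\begin{table}[ht]
\centering
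\caption{The optimal trade-off as $K\to\infty$, for $\Delta=1$}
\label{tab}
\begin{tabular}{c|ccccc}
$\beta$ & $\pi$ & $6$ & $12$ & $24$ & $\infty$\\ \hline
$\rho(\beta)$ (nats) & 0.510 & 0.274 & 0.137 & 0.069 & 0\\
$d(\beta)$ & 0.1629 & 0.1062 & 0.0890 & 0.0848 & 0.0833\\
$e^{2\rho}/(2\pi e)$ & 0.1623 & 0.1013 & 0.0770 & 0.0672 & 0.0585\\
gap (dB) & 0.02 & 0.20 & 0.63 & 1.01 & 1.53
\end{tabular}
\end{table}

\subsection{Necessity of the Constant Factor}

Theorem~\ref{th:main}(a) fails with $c=1$ for every $K\ge2$ and $M\ge2$. To see this, we use unequal central cells, as in \cite{TH}. Give the tuple of cost $J_j$ a proportion $p_j$ of the interval around its centroid. Then
\[
D_s=\frac1{12K^2}+\frac1K\sum_jp_jJ_j,\qquad D_c=\frac1{12K^2}\sum_jp_j^3 .
\]
Take $p_0=1/M+t$, $p_1=1/M-t-t^{3/2}$, $p_M=t^{3/2}$, and $p_j=1/M$ for $1<j<M$. The first sum changes by $-2t/K+O(t^{3/2})$, and the second by $-3t^{3/2}/M^2+O(t^2)$. Both distortions decrease for small $t>0$.

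\section{Conclusion}

For fixed-rate scalar quantization of a uniform source, staggered lattices with the $A_{K-1}$-based index assignment lose at most an absolute factor in central distortion, whatever the number of descriptions and the redundancy. The optimal trade-off is governed by the single function $\Lambda$, and it is determined exactly in the limit of many descriptions. We have not determined the best constant. Our proof also does not cover entropy-coded descriptions, or general decoders for intermediate numbers of descriptions.

\appendices

\section{Proof of Proposition~\ref{pr:ach}}
\label{ap:ach}

Put $b=\beta/K\le1$, and note that $V\ge2/3$. Choose an index $j$ with probability $e^{-\beta J_j}/\Theta(\beta)$, and let $W=\beta J_j$. By \eqref{eq:Theta}, the mean and variance of $W$ are
\[
m=K\beta d(\beta)-b\,d(b),\qquad \sigma^2=K\beta^2\Lambda''(\beta)-b^2\Lambda''(b).
\]
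By \eqref{eq:V}, $\sigma^2\le CV$, and $\sigma^2\ge cV$ once $V$ exceeds an absolute constant. Let $w=K\beta d(\beta)-b/12$. Then \eqref{eq:L} and \eqref{eq:d} give $5/12\le w-m\le C$. We claim that, for an absolute constant $h$,
\begin{equation}
\Prb(w-h\le W<w)\ge cV^{-1/2}.
\label{eq:win}
\end{equation}

Suppose first that $V$ is large. Formulas \eqref{eq:L} and \eqref{eq:Theta} extend analytically to the right half-plane. Consider $\Lambda(\beta z)$ on the disc $|z-1|\le1/2$. For $\beta\le1$ it differs from a constant by at most $C$, by the first form of \eqref{eq:L}. For $\beta\ge1$ it differs from $-\beta z/12$ by at most $C/\beta$, by the second form. By Cauchy's estimate, its third derivative in $z$ is at most $C/(1+\beta)$ in modulus for $|z-1|\le1/4$. The same holds with $b$ in place of $\beta$.

Hence the logarithm of $\E e^{\mathrm{i}\theta W}=\Theta(\beta(1-\mathrm{i}\theta))/\Theta(\beta)$ has third derivative bounded by $CV$ for $|\theta|\le1/4$. For a small absolute $\theta_0$, Taylor's formula gives
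\[
\big|\E e^{\mathrm{i}\theta(W-m)}-e^{-\sigma^2\theta^2/2}\big|\le CV|\theta|^3e^{-\sigma^2\theta^2/4},
\qquad|\theta|\le\theta_0 .
\]
By the smoothing inequality \cite[Sec.~XVI.3]{Fel}, the distribution functions of $W$ and of the normal law $\mathcal N(m,\sigma^2)$ differ by at most
\[
C\int_{-\theta_0}^{\theta_0}V\theta^2e^{-\sigma^2\theta^2/4}\,d\theta+\frac C{\sigma\theta_0}\le\frac{C_1}\sigma
\]
with $C_1$ absolute. Take $h=15C_1$. For large $V$, the interval $[w-h,w)$ lies within $\sigma$ of $m$, so its normal probability is at least $h/(5\sigma)=3C_1/\sigma$. This proves \eqref{eq:win} for $V\ge V_1$, an absolute constant.

If $V<V_1$, then $\sigma^2\le C$. Since $w-m\ge5/12$, Cantelli's inequality gives $\Prb(W<w)\ge c$. After enlarging $h$, Chebyshev's inequality gives $\Prb(W<w-h)\le c/2$. This completes the proof of \eqref{eq:win}.

Let $M$ be the number of indices $j$ with $\beta J_j<w$. By \eqref{eq:win}, \eqref{eq:Theta} and $e^{\Lambda(b)}\le\sqrt{\pi/b}$,
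\[
M\ge cV^{-1/2}\Theta(\beta)e^{w-h}\ge c\sqrt{b/V}\,e^{K\rho(\beta)}
=\frac cK\sqrt{\beta(1+\beta)}\,e^{K\rho(\beta)} .
\]
Thus $M\ge1$ and $D_c^A(M)\le CF_K(\beta)$. Finally, \eqref{eq:A} gives $D_s^A(M)<1/(12K^2)+w/(K\beta)=d(\beta)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:eq}}
\label{ap:eq}

We work on the circle $\mathbb{R}/n\mathbb{Z}$, with the kernel $\varphi(y)=\sum_ke^{-\beta(y-kn)^2}$. Its Fourier coefficients are nonzero, so convolution with $\varphi$ is injective. Let $\sch(\nu)$ be the number of cyclic sign changes of a function or signed measure $\nu$, which is even when finite. Let $\zer$ count zeros with multiplicity. The Sturm--P\'olya theorem for the heat equation on a circle \cite{Pol,MSW} states that
\begin{equation}
\zer(\varphi*\nu)\le\sch(\nu)\qquad(\nu\ne0).
\label{eq:sturm}
\end{equation}
Multiplicities may be counted because a zero of order $k$ arises from $k$ sign changes at slightly earlier times of the heat flow.

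By adding $\epsilon z^2$ to $\Phi(z)$ and letting $\epsilon\to0$, we may assume that $\Phi'$ is strictly increasing. Minimize $\av{\Phi(\varphi*\mu)}$ over the compact set of positive measures $\mu$ of mass $n$ with at most $n$ atoms. Let a minimizer have distinct atoms $b_1,\ldots,b_m$ of positive mass, and now write $f=\varphi*\mu$. We show that the atoms are equally spaced and have equal masses. We may assume $m\ge2$.

Let $u=\varphi*\Phi'(f)$. Varying the positions and the masses gives $u'(b_j)=0$ and $u(b_j)=\lambda$ for a common $\lambda$. By injectivity, neither $f$ nor $u$ is constant. The measure $\mu$ minus any constant density has at most $2m$ sign changes. By \eqref{eq:sturm}, so does $f$ minus any constant, and hence so does $\Phi'(f)$ minus any constant. A second use of \eqref{eq:sturm} gives $\zer(u-\lambda)\le2m$. Thus $u-\lambda$ has a zero of order exactly two at each $b_j$, has no other zero, and does not change sign.

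Let $t_0$ be the least distance between consecutive atoms, and let a subscript $t$ denote translation by $t$. For $0<t<t_0$, the function $u-u_t$ has one strict sign at all the $b_j$ and the opposite sign at all the $b_j+t$. It therefore has at least $2m$ zeros. Letting $t\to t_0$ and using Rolle's theorem, we find that either $u=u_{t_0}$ or $\zer(u-u_{t_0})\ge2m$.

Suppose that $\mu\ne\mu_{t_0}$. The difference has at most $2m-1$ atoms, and so at most $2m-2$ sign changes. The function $\Phi'(f)-\Phi'(f_{t_0})$ has the sign of $f-f_{t_0}$. Two uses of \eqref{eq:sturm} now give $u\ne u_{t_0}$ and $\zer(u-u_{t_0})\le2m-2$, a contradiction. Hence $\mu=\mu_{t_0}$, and the atoms have spacing and mass $t_0=n/m\ge1$.

The minimum is thus $\int_0^1\Phi(t_0g_{\beta t_0^2}(y))\,dy$. By the Fourier series in \eqref{eq:g}, $g_\beta$ is the convolution of $t_0g_{\beta t_0^2}$ with a Gaussian probability law, which is degenerate if $t_0=1$. By Jensen's inequality, the minimum is at least $\av{\Phi(g_\beta)}$. \hfill$\blacksquare$

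\section{Proof of Proposition~\ref{pr:key}}
\label{ap:key}

When a single description is considered, we omit the subscript $i$ except in $\delta_i$. In particular $f_\beta=f_{i,\beta}$, and $f_1$ is the same sum with $\beta=1$. We list the codepoints with multiplicity as $\cdots\le a_j\le a_{j+1}\le\cdots$. Let $r(y)$ be the distance from $y$ to the nearest one, and put
\[
\xi_j(y)=\beta\big[(y-a_j)^2-r(y)^2\big]\ge0 .
\]
Draw $j$ and $j'$ independently with probabilities proportional to $e^{-\xi_j(y)}$, and define
\[
v(y)=\E\min\{1,(\xi_j-\xi_{j'})^2\}.
\]

\subsection{Two General Estimates}

Esseen's inequality \cite{Ess} states that a sum of independent real variables $W_i$ falls in any given unit interval with probability at most $C(\sum_i\E\min\{1,(W_i-W_i')^2\})^{-1/2}$, where $W_i'$ is an independent copy of $W_i$. We apply it to $U_y$ under the product law $e^{-U_y}$. Under this law, $N_y(u)$ is the expectation of $e^{U_y}\one\{U_y\le u\}$. Summing over the intervals $[u-k-1,u-k]$, $k\ge0$, gives
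\begin{equation}
e^{-u}N_y(u)\le C\Big(\sum_iv_i(y)\Big)^{-1/2}.
\label{eq:ess}
\end{equation}

Next let $g_-$ and $g_+$ be the minimum and maximum of $g_\beta$, and let $\psi(z)=z-1-\log z$. Define $\Psi(z)$ as $\psi(z/g_-)$ for $z<g_-$, as $0$ on $[g_-,g_+]$, and as $\psi(z/g_+)$ for $z>g_+$. The function $-\log-\Psi$ equals $-\log$ on $[g_-,g_+]$ and follows its tangents outside, so Proposition~\ref{pr:eq} applies to it. Since $\Psi(g_\beta)=0$, we obtain
\begin{equation}
\av{\Psi(f_\beta)}\le\delta_i .
\label{eq:Psi}
\end{equation}

\subsection{The Case $\beta\le4$}

Here the Fourier series in \eqref{eq:g} gives $g_+/g_-\le3/2$. Call $y$ \emph{good} if $f_\beta(y+z/\sqrt\beta)\in[g_-/2,2g_+]$ for all $z\in\{0,\pm1,7,14\}$. By \eqref{eq:Psi}, the other $y$ have fraction at most $C\delta_i$.

At a good $y$, let $W=\sqrt\beta(a_j-y)$ with $j$ drawn as above. For the listed values of $z$,
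\[
\E e^{2zW}=e^{z^2}\frac{f_\beta(y+z/\sqrt\beta)}{f_\beta(y)}\in\big[e^{z^2}/6,\ 6e^{z^2}\big].
\]
The values $z=\pm1$ give $\Prb(|W|>2)\le12e^{-3}<0.6$. The values $z=7,14$ and the Paley--Zygmund inequality give $\Prb(e^{14W}\ge e^{49}/12)\ge c$, so $\Prb(W>3)\ge c$. Since $\xi_j=W^2-\beta r^2$, it follows that $v(y)\ge c$.

By Markov's inequality, the points that are good for fewer than $K/2$ descriptions have fraction at most $C\delta/K$. On them $q\le1$. Elsewhere $\sum_iv_i\ge cK\ge cV$, so $q\le CV^{-1/2}$ by \eqref{eq:ess}. Therefore
\[
\av{\log(\sqrt Vq)}\le C+C(\log V)^2/V\le C .
\]

\subsection{One Description in the Case $\beta>4$}

For $\alpha>0$ define
\[
L^{(\alpha)}(y)=\log\sum_je^{-\alpha\xi_j(y)}=\log f_{\alpha\beta}(y)+\alpha\beta r(y)^2 .
\]
This quantity is nonnegative and decreasing in $\alpha$. Write $L=L^{(1/2)}$, $\tilde L=L^{(1/4)}$ and $\eta=\beta\delta_i$. We prove that, for every $\tau\ge2$,
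\begin{equation}
\av{(L-e^{13\tau}v)_+}\le\frac C\beta\big(e^{-\tau/16}+\tau\eta^{1/4}+\eta\big).
\label{eq:one}
\end{equation}

\emph{Step 1: Gaps.}
Let $\chi=\beta(\av{r^2}-1/12)$. By \eqref{eq:L} and the definition of $\delta_i$, we have $\av{L^{(1)}}\ge\chi-\delta_i-C/\beta$. By \eqref{eq:L} and Proposition~\ref{pr:eq} at $\beta/4$, we have $\av{\tilde L}\le\chi/4+C/\beta$. Since $L^{(1)}\le\tilde L$,
\begin{equation}
\chi\le C(1+\eta)/\beta,\qquad\av{\tilde L}\le C(1+\eta)/\beta .
\label{eq:mean}
\end{equation}
This proves \eqref{eq:one} if $\eta>1$. Assume from now on that $\eta\le1$.

The gaps $w_j=a_{j+1}-a_j$ in one period satisfy $\sum w_j=n$ and $\sum w_j^3=12n\av{r^2}$. Thus $\sum(w_j-1)^2(w_j+2)=12n\chi/\beta$, and
\begin{equation}
\sum_{w_j\notin[1/2,2]}(1+w_j^3)\le Cn/\beta^2 .
\label{eq:gaps}
\end{equation}
Call $y$ \emph{regular} if the gap containing it and both neighboring gaps have lengths in $[1/2,2]$. By \eqref{eq:gaps}, the irregular points have fraction at most $C/\beta^2$.

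\emph{Step 2: Large values of $\tilde L$.}
We claim that
\begin{equation}
\av{\tilde L\,\one\{\tilde L>\tau\}}\le C(e^{-\tau/16}+\eta)/\beta .
\label{eq:large}
\end{equation}
At a regular $y$ we have $r\le1$, and every codepoint other than the two ends of its gap has $\xi_j/\beta\ge1/4$. For such a codepoint,
\[
e^{-\xi_j/4}=e^{-(\beta/4-1)\xi_j/\beta}\,e^{r^2-(y-a_j)^2}\le4e^{-\beta/16}e^{-(y-a_j)^2}.
\]
So $e^{\tilde L}\le2+4e^{-\beta/16}f_1$. If also $\tilde L>\tau\ge2$, then $\tilde L\le e^{\tilde L-\tau/2}\le8e^{-\tau/2-\beta/16}f_1$. As $\av{f_1}=\sqrt\pi$, the regular points contribute at most $Ce^{-\tau/2}/\beta$ to \eqref{eq:large}.

At an arbitrary $y$, monotonicity in $\alpha$ gives
\[
\log f_\beta+\beta r^2=L^{(1)}\le\tilde L\le L^{(1/\beta)}=\log f_1+r^2 .
\]
Since $g_-\ge e^{-\beta/4}$, we have $-\log f_\beta\le\beta/4+1+\Psi(f_\beta)$. Hence $(\beta-1)r^2\le\log f_1+\beta/4+1+\Psi(f_\beta)$. It follows that $\tilde L\le G+\Psi(f_\beta)$, where $G=1+2(\log f_1)_+$. Consequently
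\[
\tilde L\,\one\{\tilde L>\tau\}\le2G\,\one\{G>\tau/2\}+2\Psi(f_\beta)\le2e^{-\tau/16}Ge^{G/8}+2\Psi(f_\beta).
\]
We have $\av{G^2e^{G/4}}\le C\av{1+f_1}\le C$. The Cauchy--Schwarz inequality on the irregular set, together with \eqref{eq:Psi}, now proves \eqref{eq:large}.

\emph{Step 3: Near ties.}
Let $\xi_*(y)$ be the second smallest of the $\xi_j(y)$, counted with multiplicity. We claim that
\begin{equation}
\av{\one\{\xi_*<e^{-\tau}\}}\le C(e^{-\tau}+\eta^{1/4})/\beta .
\label{eq:tie}
\end{equation}
The two codepoints nearest to $y$ can be taken consecutive, say $a_j$ and $a_{j+1}$, with midpoint $m_j$. Then $\xi_*=2\beta w_j|y-m_j|$. So this pair accounts for near ties on a set of length at most $e^{-\tau}/(\beta w_j)$. The gaps with $w_j\ge1/2$ contribute a fraction at most $2e^{-\tau}/\beta$. By \eqref{eq:gaps}, those with $1/(2\sqrt\beta)\le w_j<1/2$ contribute at most $Ce^{-\tau}\beta^{-5/2}$.

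Call the remaining gaps \emph{short}, and let there be $k$ of them per period. If gap $j$ is short and $|y-m_j|\le1/(4\sqrt\beta)$, each of its ends contributes at least $e^{-1/4}$ to $f_\beta(y)$. Since $g_+=g_\beta(0)\le1.04$, we get $f_\beta(y)\ge1.4g_+$, and so $\Psi(f_\beta(y))\ge cf_\beta(y)$. Moreover, $f_\beta(y)$ is at least $e^{-1/4}$ times the number of short gaps with $|y-m_j|\le1/(4\sqrt\beta)$. Integrating and using \eqref{eq:Psi} gives $k\le Cn\sqrt\beta\,\delta_i=Cn\eta/\sqrt\beta$. Also $k\le Cn/\beta^2$ by \eqref{eq:gaps}. The geometric mean of the two bounds gives $k\le Cn\eta^{1/2}/\beta$.

If $\eta=0$, there are no short gaps. Otherwise put $R=\eta^{-1/4}\ge1$. The points within $R$ of an end of a short gap have fraction at most $4Rk/n\le C\eta^{1/4}/\beta$. Any other near tie due to a short gap has $r>R$. By \eqref{eq:gaps}, such points have fraction at most $n^{-1}\sum_{w_j>2R}w_j\le C/(\beta R)^2$. This proves \eqref{eq:tie}.

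\emph{Step 4: Proof of \eqref{eq:one}.}
Recall that $L\le\tilde L$. The set $\{\tilde L>\tau\}$ is handled by \eqref{eq:large}. On its complement there are three cases.
\begin{itemize}
\item If $\xi_*<e^{-\tau}$, we use $L\le\tau$ and \eqref{eq:tie}.
\item If $\xi_*>8\tau$, then $L\le e^L-1\le e^{-2\tau}(e^{\tilde L}-1)\le e^{-\tau}\tilde L$, and we use \eqref{eq:mean}.
\item If $e^{-\tau}\le\xi_*\le8\tau$, the two nearest codepoints are drawn with probabilities at least $e^{-\tau}$ and $e^{-9\tau}$, because $L^{(1)}\le\tau$. Then $v\ge e^{-12\tau}\ge e^{-13\tau}L$, and the integrand in \eqref{eq:one} vanishes.
\end{itemize}
Adding the contributions gives \eqref{eq:one}.

\subsection{All Descriptions in the Case $\beta>4$}

The average of $\eta$ over the descriptions is $\bar\eta=\beta\delta/K\le(\log V)/V\le1$. We sum \eqref{eq:one} over $i$, using the concavity of $\eta^{1/4}$ and $K/\beta\le2V$, to get
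\begin{equation}
\Big\langle\sum_i(L_i-e^{13\tau}v_i)_+\Big\rangle\le CV(e^{-\tau/16}+\tau\bar\eta^{1/4}).
\label{eq:all}
\end{equation}
The value $U_y(x)$ is at least the sum of the $K$ values of $\xi$ selected by $x$. Hence $N_y(u)\le\exp(u/2+\sum_iL_i(y))$. Recall also that $u_0\ge cV$. There are again three cases.
\begin{itemize}
\item If $\sum_iL_i\le u_0/4$, then $q\le\max\{V^{-1/2},e^{-u_0/4}\}\le CV^{-1/2}$.
\item If $\sum_iv_i\ge e^{-13\tau}u_0/8$, then $q\le Ce^{7\tau}V^{-1/2}$ by \eqref{eq:ess}.
\item Otherwise the sum inside the mean in \eqref{eq:all} is at least $u_0/8$.
\end{itemize}
By Markov's inequality, the set on which $\log(\sqrt Vq)>C+7\tau$ has fraction at most $C(e^{-\tau/16}+\tau\bar\eta^{1/4})$. Since $0\le\log(\sqrt Vq)\le\frac12\log V$, integration over $2\le\tau\le\log V$ gives
\[
\av{\log(\sqrt Vq)}\le C+C\Big(\frac{\log V}V\Big)^{1/4}(\log V)^2\le C .
\]
This proves the proposition. \hfill$\blacksquare$

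\begin{thebibliography}{99}

\bibitem{Vai} V. A. Vaishampayan, ``Design of multiple description scalar quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{OJH} J. {\O}stergaard, J. Jensen, and R. Heusdens, ``$n$-channel entropy-constrained multiple-description lattice vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{HW} X. Huang and X. Wu, ``Optimal design of multiple description lattice vector quantizers,'' arXiv:cs/0609123, 2006.

\bibitem{LZ} M. Liu and C. Zhu, ``$M$-description lattice vector quantization: Index assignment and analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

\bibitem{ZKK} G. Zhang, J. Klejsa, and W. B. Kleijn, ``Optimal index assignment for multiple description scalar quantization,'' arXiv:1109.2543, 2011. Journal version: \emph{IEEE Trans. Signal Process.}, vol.~60, 2012. Theorem numbers refer to the arXiv version.

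\bibitem{TH} C. Tian and S. S. Hemami, ``Universal multiple description scalar quantization: Analysis and design,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{BC} J. Balogh and J. A. Csirik, ``Index assignment for two-channel quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{Oz} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{Zam} R. Zamir, ``Gaussian codes and Shannon bounds for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{WV} H. Wang and P. Viswanath, ``Vector Gaussian multiple description with individual and central receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{ZOKK} G. Zhang, J. {\O}stergaard, J. Klejsa, and W. B. Kleijn, ``High-rate analysis of symmetric $L$-channel multiple description coding,'' \emph{IEEE Trans. Commun.}, vol.~59, pp.~1846--1856, 2011.

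\bibitem{Zh} A. A. Zhensykbaev, ``Best quadrature formula for some classes of periodic differentiable functions,'' \emph{Math. USSR Izv.}, vol.~11, 1977.

\bibitem{Dyn} N. Dyn, ``Generalized monosplines and optimal approximation,'' \emph{Constr. Approx.}, vol.~1, 1985.

\bibitem{Bab} V. F. Babenko, ``On one problem of optimization of approximate integration,'' arXiv:1405.0444.

\bibitem{GKS} F. Garvan, D. Kim, and D. Stanton, ``Cranks and $t$-cores,'' \emph{Invent. Math.}, vol.~101, 1990.

\bibitem{Ty} M. Tyler, ``Asymptotics for $t$-core partitions and Stanton's conjecture,'' preprint, 2024.

\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem{Pol} G. P\'olya, ``Qualitatives \"uber W\"armeausgleich,'' \emph{Z. Angew. Math. Mech.}, vol.~13, 1933.

\bibitem{MSW} J. C. Mairhuber, I. J. Schoenberg, and R. E. Williamson, ``On variation diminishing transformations on the circle,'' \emph{Rend. Circ. Mat. Palermo}, vol.~8, 1959.

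\bibitem{Ess} C. G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~9, 1968.

\end{thebibliography}

\end{document}
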